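# Detecting Feedback from D-separators

Claude

*Autonomous unpublished manuscript*

## Abstract

In a directed acyclic graph (dag), a d-separator from which no single node can be dropped is minimal. Tian, Paz and Pearl, who proved this, noticed that feedback can make it false. We ask when the d-separations of a graph with feedback and hidden common causes differ from those of every dag with hidden variables. Selection bias is not considered.

We give an exact criterion. Any such difference is certified by at most four independence statements together with dependence statements, and four may be needed. Deciding whether there is a difference is NP-complete. Deciding whether two such graphs are Markov equivalent is coNP-complete, although it is polynomial with feedback alone or hidden variables alone. Both problems can be solved in time $2^k n^{O(1)}$ for $n$ nodes and $k$ feedback components, and under the Exponential Time Hypothesis not in time $2^{o(k)}n^{O(1)}$. If the graph is unknown, detecting feedback can require exponentially many independence tests, even at bounded degree.

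## 1 Introduction

Most causal diagrams are assumed to be acyclic, and one would like to know when data can refute this assumption. In a linear system the vanishing partial correlations are described by d-separation, with or without feedback [Spirtes 95]. In a dag, d-separation has the *one-at-a-time property*: a separator from which no single node can be dropped is minimal [Tian et al 98]. The same paper exhibits a cyclic graph in which the property fails. Such a failure excludes every dag, however many hidden variables are added. Minimal separators therefore provide a test for feedback, and we may ask what the complete test is and what it costs.

The question also arises in causal discovery. Markov equivalence is decidable in polynomial time for cyclic graphs without hidden variables [Richardson 96, Claassen and Mooij 23], and for dags with hidden variables [Ali et al 09]. For the latter there are complete orientation rules [Zhang 08], and sparse models can be learned with polynomially many tests [Claassen et al 13]. When both features are present, there is a sound discovery algorithm [Strobl 19] and a search based on satisfiability solvers [Hyttinen et al 13], but to our knowledge the complexity of equivalence was unknown. Faithfulness is treated in [Sadeghi 17] through the existence of a suitable ordering, and a related class of "essentially acyclic" mixed graphs is studied in [Meek and Sadeghi 26]. Our results concern d-separation only. Under σ-separation, which is used for nonlinear feedback, every graph has an acyclic equivalent [Mooij and Claassen 20].

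Section 2 shows that, without hidden variables, the one-at-a-time property characterizes the graphs equivalent to chain graphs. Section 3 admits hidden variables and settles the complexity of Markov equivalence. Section 4 lists all obstructions to an acyclic explanation and shows that four independencies suffice to exhibit one. Section 5 determines the cost of finding an obstruction.

## 2 Separators in Cyclic Graphs

A *graph* $D$ has a set $V$ of $n$ observed nodes, arrows $u\to v$, and edges $u\leftrightarrow v$. Each edge $u\leftrightarrow v$ stands for a hidden parent of the *spouses* $u$ and $v$. The graph is *acyclic* if it has no directed cycle. Every dag with hidden nodes has the same d-separations on its observed nodes as some acyclic graph [Pearl and Verma 91]. A *feedback component* is a strongly connected component with at least two nodes.

Juxtaposition denotes union. A *statement* $ab|K$ consists of an unordered pair of distinct nodes and a set $K$ containing neither. Its *support* is $Kab$. A *model* is a set of statements, and $I(D)$ is the model of all d-separations in $D$. Two graphs are *equivalent* if their models coincide. A statement $ab|K$ of a model is *tight* if the model contains no $ab|K\setminus w$ with $w\in K$.

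Let $An(S)$ consist of $S$ and its ancestors, and call $T$ *ancestral* if $T=An(T)$. The *districts* of $T$ are the connected components of $D[T]$ under the edges $\leftrightarrow$. A *sink* of $T$ is a node of $T$ with no child in $T$. The *moral graph* $M_T$ joins two nodes if both lie in $\Delta\cup Pa(\Delta)$ for some district $\Delta$ of $T$. Equivalently, they are joined in $D[T]$ by a *collider path*, a path with converging arrowheads at each interior node.

With or without cycles, $ab|K\in I(D)$ if and only if $K$ separates $a$ from $b$ in $M_{An(Kab)}$ [Lauritzen et al 90, Spirtes 95, Richardson 03]. The first three facts below are immediate from this. The fourth is Theorem 2 and Corollary 2 of [Tian et al 98].

- **(F1)** $M_T$ grows with $T$. Hence if $K$ d-separates $a$ and $b$, so does $K\cap T$ for every ancestral $T$ with $a,b\in T\subseteq An(Kab)$.
- **(F2)** Adding an ancestor of the support to $K$ preserves d-separation.
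- **(F3)** A sink with district $\Delta$ and its neighbors in $M_T$ form the clique $\Delta\cup Pa(\Delta)$.
- **(F4)** If $D$ is acyclic and $ab|K$ is tight, then $K$ is minimal and $K\subseteq An(ab)$.

A *gaussoid* is a model closed under the following rules.

- **(G1)** $ab|K$ and $ac|Kb$ imply $ac|K$ and $ab|Kc$.
- **(G2)** $ab|Kc$ and $ac|Kb$ imply $ab|K$.
- **(G3)** $ab|K$ and $ac|K$ imply $ab|Kc$.
- **(G4)** $ab|K$ and $ab|Kc$ imply $ac|K$ or $bc|K$.

Every $I(D)$ is a gaussoid, because it is the model of a generic linear Gaussian system on $D$ [Spirtes 95, Lněnička and Matúš 07].

**Problem 1 (one-at-a-time graphs)** *Determine which graphs without edges $\leftrightarrow$ have the one-at-a-time property.*

Separation in a chain graph is also defined by moralizing the smallest ancestral set, with the parents of each chain component made into a clique [Frydenberg 90].

**Theorem 1** *A graph $D$ without edges $\leftrightarrow$ has the one-at-a-time property if and only if $I(D)$ is the model of a chain graph.*

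**Proof:** Assume the property. Let $\tau$ be a strongly connected component and let $T=An(\tau)$. We claim that $Pa(\tau)\setminus\tau$ is a clique of $M_T$.

Suppose $x,y$ in this set are nonadjacent. Among the separators of $x,y$ that lie in $T$ and meet $\tau$, choose an inclusion-minimal one, $K$. By (F1), $K\cap An(xy)$ is a smaller separator. Hence some $K\setminus w$ separates, and the choice of $K$ forces $K\cap\tau=\{w\}$. By (G4), $K\setminus w$ separates $w$ from $x$ or from $y$. But both are connected to $w$ through $\tau$ in $M_T$. This proves the claim.

For each $\tau$, take the edges of $M_{An(\tau)}$ that meet $\tau$. Leave those inside $\tau$ undirected and direct the others into $\tau$. The resulting chain graph has the same ancestral sets as $D$ and, by the claim, the same moral graphs.

Conversely, let $ab|K$ be tight in a chain graph. If $K\not\subseteq An(ab)$, some terminal component of $An(Kab)$ meets $K$ and contains neither $a$ nor $b$. Its neighbors form a clique, so any of its nodes can be dropped from $K$, a contradiction. Thus $K\subseteq An(ab)$. All subsets of $K$ are then judged in one undirected graph, so $K$ is minimal. Q.E.D.

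## 3 Testing Graphs For Equivalence

**Problem 2 (test for equivalence)** *Given two graphs on $V$, with cycles and edges $\leftrightarrow$ allowed, test whether they are equivalent.*

For a model $I$ and $T\subseteq V$, let $H_T$ be the undirected graph on $T$ that joins $x$ and $y$ when $xy|T\setminus xy\notin I$.

**Lemma 1** *Let $I$ be a gaussoid.*

*(a) If $K$ separates $a$ from $b$ in $H_T$, then $ab|K\in I$ [Pearl and Paz 85].*

*(b) If $x$ and $w$ are nonadjacent in $H_T$, then $x$ has the same neighbors in $H_T$ and $H_{T\setminus w}$.*

**Proof:** (a) Use downward induction on $|K|$. If $Kab=T$, this is the definition. Otherwise take $c\in T\setminus Kab$. Then $K$ separates $c$ from one endpoint, say $a$. Induction gives $ab|Kc$ and $ac|Kb$, and (G2) applies.

(b) Put $R=T\setminus xyw$. Given $xw|Ry$, the statements $xy|R$ and $xy|Rw$ are equivalent by (G1) and (G2). Q.E.D.

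The next theorem extends the pairwise Markov property of [Sadeghi and Lauritzen 14] to cyclic graphs.

**Theorem 2** *Let $D$ be a graph, $J$ a gaussoid on $V$, and $U\subseteq V$. Suppose $J$ contains $xy|T\setminus xy$ whenever $T=An(xyUW)$ for a union $W$ of feedback components and $x,y$ are nonadjacent in $M_T$. Then $J$ contains every statement of $I(D)$ whose support contains $U$.*

**Proof:** By Lemma 1(a), it suffices to prove $xy|T\setminus xy\in J$ for every ancestral $T\supseteq U$ and all $x,y$ nonadjacent in $M_T$. Call a node *spare* if it is a sink of $T$ outside $U$. We use induction on $|T|$ and then on the number of nodes among $x,y$ that are not spare.

Every node of $T$ is an ancestor of a sink of $T$ or of a feedback component in $T$. So if there is no spare node other than $x,y$, the hypothesis applies.

Otherwise let $w$ be such a node and put $R=T\setminus xyw$. By (F3) we may assume that $x$ is not adjacent to $w$. Induction on $T\setminus w$ gives $xy|R$. If $y$ is spare, induction on $T\setminus y$ gives $xw|R$, and (G3) gives $xy|Rw$. If $y$ is not spare, the inner induction gives $xw|Ry$, and (G1) gives $xy|Rw$. Q.E.D.

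**Algorithm 1 (test for equivalence)**

1. *For each pair $x,y$ and each union $W$ of feedback components of $D_1$, including the empty union, compute $T=An(xyW)$ in $D_1$.*
2. *If some $xy|T\setminus xy$ holds in $D_1$ but not in $D_2$, answer no.*
3. *Repeat with $D_1$ and $D_2$ exchanged. If no discrepancy is found, answer yes.*

**Analysis:** Correctness is Theorem 2 with $U=\emptyset$. A d-separation test takes $O(n^2)$ time. With at most $k$ feedback components in each graph, the total is $O(2^kn^4)$.

We now show that the exponential factor cannot be avoided unless P = NP. In the reduction a conditioning set selects a path of colliders. A device of this kind is used in [Mogensen 23] for the different, asymmetric separation of local independence graphs. The additional idea here is that feedback makes two parallel paths share their conditioning.

Let $\varphi$ be a CNF formula with $m\ge1$ nonempty clauses. Form an undirected graph $F$ with layers $0,\dots,m+1$. Layer $0$ is $\{x\}$, layer $m+1$ is $\{y\}$, and layer $j$ has one node for each literal of clause $j$. *Plain* edges join all nodes in the same or consecutive layers. *Conflict* edges join occurrences of complementary literals. An edge may be of both kinds.

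The graph $D_\varphi$ is built as follows.

- Each literal node $u$ has two copies $u_0,u_1$, with $u_0\to u_1$ and $u_1\to u_0$.
- The node $x$ has the single copy $x_0=x$, and $y$ has the single copy $y_1=y$.
- Each edge $uv$ of $F$ gives $u_i\leftrightarrow v_i$ whenever both copies exist.
- Each conflict edge also gives $u_0\leftrightarrow v_1$ and $u_1\leftrightarrow v_0$.

The acyclic graph $B_\varphi$ has the same nodes and no arrows. It joins two nodes by $\leftrightarrow$ when they are copies of equal or adjacent nodes of $F$.

**Lemma 2** *The graphs $D_\varphi$ and $B_\varphi$ agree on all statements about pairs other than $x,y$. If $\varphi$ is unsatisfiable, they are equivalent. If $\varphi$ is satisfiable, $D_\varphi$ violates the one-at-a-time property.*

**Proof:** Consider $ab|K$, and let $S$ be the set of nodes of $F$ that have a copy in $Kab$. The statement holds in $B_\varphi$ exactly when $a$ and $b$ come from different components of $F[S]$. In $D_\varphi$, the set $T=An(Kab)$ consists of all copies of $S$. No edge of $M_T$ joins different components, so in this case the statement also holds in $D_\varphi$.

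Now let $a$ and $b$ come from one component, with $\{a,b\}\ne\{x,y\}$. The neighborhoods of $x$ and $y$ in $F$ are cliques, so neither is interior to a shortest path in $F[S]$. A shortest path between the originals of $a$ and $b$ can therefore be followed by edges $\leftrightarrow$, entirely on 0-copies or entirely on 1-copies. These copies lie in one district $\Delta$, and their partners lie in $Pa(\Delta)$. Thus $a$ and $b$ are adjacent in $M_T$, and the statement fails in both graphs.

It remains to consider $xy|K$ with $x,y$ in one component. Suppose this component contains a conflict edge $uv$. By the preceding argument, $x$ is in the district of $u_0$ and $y$ is in that of $v_1$. Since $u_0\leftrightarrow v_1$, the statement fails in both graphs. If the component contains no conflict edge, it meets every layer and has no complementary literals, so $\varphi$ is satisfiable. This proves the second assertion.

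Finally, given a satisfying assignment, choose one true literal in each clause and let $K$ consist of their $2m$ copies. The set $Kxy$ is ancestral and has two districts, the 0-copies and the 1-copies. Neither $x$ nor $y$ has a child, so they are nonadjacent in its moral graph, and $xy|K$ holds. Every node of $K$ is adjacent to both $x$ and $y$. Dropping one node leaves the ancestral set unchanged, because its partner remains. Hence $xy|K$ is tight. It is not minimal, since $xy|\emptyset$ holds. Q.E.D.

**Theorem 3** *Problem 2 is coNP-complete, even when one graph has no arrows and the arrows of the other form disjoint 2-cycles. Under the Exponential Time Hypothesis it cannot be solved in time $2^{o(k)}n^{O(1)}$.*

**Proof:** One statement certifies inequivalence. By Lemma 2 and (F4), $D_\varphi$ and $B_\varphi$ are equivalent exactly when $\varphi$ is unsatisfiable. A 3-CNF formula gives $k\le3m$ and $n=2k+2$, and the hypothesis excludes time $2^{o(m)}$ for 3-SAT [Impagliazzo et al 01]. Q.E.D.

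## 4 Certifying Feedback

An *acyclic explanation* of a model $I$ is an acyclic graph $G$ with $I(G)=I$.

**Problem 3 (certificates)** *Find a complete list of the ways in which a model can fail to have an acyclic explanation.*

First we need an observable substitute for ancestry.

**Definition 1 (opening)** *A node $v\notin Kab$ opens the statement $ab|K\in I$ if $ab|Kv\notin I$. Write $v\preceq u$ if $v$ opens no statement whose support contains $u$. Let $A(S)=\{v: v\preceq u\text{ for some }u\in S\}$.*

By (F2), if $v\not\preceq u$ then $v$ is not an ancestor of $u$ in any graph with model $I$. This inference and (F4) are the two rules on which [Claassen and Heskes 11] base causal discovery.

**Definition 2 (obstructions)** *An obstruction is one of the following configurations, in which $ab|K$ and $cd|L$ are tight statements.*

- **(O1)** $c\in K$, with $c\not\preceq a$ and $c\not\preceq b$.
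- **(O2)** $c\in K$ and $a\in L$, with $c\not\preceq b$ and $a\not\preceq d$.
- **(O3)** $c,d\in K$ and $a\in L$, with $c\not\preceq b$ and $d\not\preceq b$.
- **(O4)** $c,d\in K$ and $a,b\in L$.
- **(O5)** A set $Z\subseteq K$ contains nodes $v\not\preceq a$ and $v'\not\preceq b$, and no pair $p,q\in Zab$ other than $a,b$ has a separator containing $Z\setminus pq$.

Only the first tight statement is involved in (O1) and (O5).

**Theorem 4** *A gaussoid, and in particular the model of any graph, has an acyclic explanation if and only if it has no obstruction.*

**Proof of necessity:** Let $I=I(G)$ with $G$ acyclic. By (F4), every node of $K$ is a proper ancestor of $a$ or $b$, and likewise for $L$. This excludes (O1). In (O2), (O3) and (O4), every member of $\{a,c\}$, $\{a,c,d\}$ and $\{a,b,c,d\}$, respectively, would be a proper ancestor of another member, which is impossible.

For (O5), fix a topological order. Let $p$ be the last node of $Z\setminus An(a)$ and $q$ the last node of $Z\setminus An(b)$. They differ, since $Z\subseteq An(ab)$. By their choice, $p$ is a sink of $An(Za)$, $q$ is a sink of $An(Zb)$, and both are sinks of $An(Z)$.

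By (O5), the pairs $ap$, $qb$ and $pq$ are adjacent in the moral graphs of these three sets, respectively. By (F3), $p$ and $q$ lie in one district $\Delta$ of $An(ab)$, and $a,b\in\Delta\cup Pa(\Delta)$. So $a$ and $b$ cannot be separated, a contradiction. Q.E.D.

Sufficiency takes four lemmas. Throughout them, $I$ is a gaussoid with no obstruction.

**Lemma 3** *(a) The relation $\preceq$ is reflexive and transitive.*

*(b) If $ab|K\in I$ and $Kab\subseteq T\subseteq A(Kab)$, then $K$ separates $a$ from $b$ in $H_T$.*

**Proof:** Only the gaussoid rules are needed.

(a) Reflexivity is immediate. Let $v\preceq u\preceq w$ be distinct, and let the support of $ab|K\in I$ contain $w$ but not $v$. If it contains $u$, then $v$ does not open the statement. Otherwise $ab|Ku$ holds, and then $ab|Kuv$. By (G4) we have, say, $au|K$, and hence $au|Kv$. Now (G1) gives $ab|Kv$.

(b) This is clear for $T=Kab$. Suppose it holds for $T$, and add $v\in A(Kab)\setminus T$. Let $x,y$ be nonadjacent in $H_T$ and put $R=T\setminus xy$. Since $v$ does not open $xy|R$, they remain nonadjacent in $H_{Tv}$. By (G4) we have, say, $xv|R$, and (G3) gives $xv|Ry$. So $x$ and $y$ are not both neighbors of $v$. Deleting $v$ from a path between $a$ and $b$ in $H_{Tv}$ therefore leaves a path in $H_T$. Q.E.D.

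Call two nodes *linked* if they have no separator in $I$. Linked nodes are adjacent in every $H_T$ containing them, and every other pair has a tight separator. Call $T$ *closed* if it contains all tight separators of its pairs. Intersections of closed sets are closed, and each $A(S)$ is closed because (O1) is absent. Lemmas 1(a) and 3(b) give:

> **(∗)** If $T$ is closed and $a,b\in T\subseteq A(ab)$, the separators of $a,b$ contained in $T$ are exactly their separators in $H_T$. In particular, $a$ and $b$ are adjacent in $H_T$ if and only if they are linked.

A *class* is an equivalence class of $\preceq$. For a class $\tau$, let $O_\tau$ be the set of nodes $o$ with $z\not\preceq o$ for $z\in\tau$. Let $\Gamma_\tau$ be the undirected graph on $\tau\cup O_\tau$ that joins all linked pairs and all pairs within $O_\tau$.

**Lemma 4** *Each $\Gamma_\tau$ is chordal.*

**Proof:** Let $p\in\tau\cup O_\tau$ and $z\in\tau$ be distinct and not linked. In $H_{A(pz)}$, delete $p$ and its neighbors, and take the component of $z$. Let $K(p,z)$ be the set of deleted nodes adjacent to this component. It is a minimal separator, so $pz|K(p,z)$ is tight by (∗).

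Again by (∗), a node of $\tau$ is adjacent to $p$ in this graph only if it is linked to $p$. Hence $c\in K(p,z)$ whenever $\Gamma_\tau$ has a path from $c$ to $z$ within $\tau\setminus p$ on which $c$ is the only node linked to $p$.

A chordless cycle of length at least four meets the clique $O_\tau$ in no node, one node, or two consecutive nodes. Write $z_i$ for its nodes in $\tau$.

- The cycle $z_1,\dots,z_r$ gives $z_2,z_r\in K(z_1,z_3)$ and $z_1,z_3\in K(z_2,z_r)$. This is (O4).
- The cycle $o,z_1,\dots,z_r$ gives $z_1,z_r\in K(o,z_2)$ and $z_2\in K(z_1,z_r)$. This is (O3), with $b=o$.
- The cycle $o,z_1,\dots,z_r,o'$ gives $z_1\in K(o,z_r)$ and $z_r\in K(o',z_1)$. This is (O2), with $b=o$ and $d=o'$. Q.E.D.

A chordal graph can be ordered, starting from any prescribed clique, so that the earlier neighbors of each node form a clique [Golumbic 80]. Order each $\Gamma_\tau$ in this way, starting from $O_\tau$.

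**Definition 3 (candidate graph)** *The graph $G$ has one edge for each linked pair. The edge is $x\to y$ if $x\preceq y$ and $y\not\preceq x$, or if $x$ precedes $y$ in a common class. It is $x\leftrightarrow y$ if $x$ and $y$ are incomparable.*

This graph is acyclic. Until the end of the proof, $An$, $M_T$, sinks and districts refer to $G$. We have $An(S)\subseteq A(S)$, and the ordering ensures:

> **(∗∗)** If $x\to z$ within a class, and an edge from another node $w$ has an arrowhead at $z$, then $w$ and $x$ are linked.

**Lemma 5** *If $a$ and $b$ are joined in $G$ by a collider path with interior $Z$, no set containing $Z$ separates them in $I$. Consequently $M_T\subseteq H_T$ for every ancestral $T$, and $I\subseteq I(G)$.*

**Proof:** Use induction on $|Z|$. If $Z$ is empty, $a$ and $b$ are linked. Otherwise let the path be $a,v_1,\dots,v_r,b$.

Suppose $a$ and $v_1$ lie in one class. By (∗∗), $a$ is linked to the node after $v_1$. If that node is $b$, we are done. Otherwise it is incomparable with $v_1$, hence with $a$, and $a\leftrightarrow v_2$ shortens the collider path. So we may assume $v_1\not\preceq a$, and likewise $v_r\not\preceq b$.

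By induction, no pair $p,q\in Zab$ other than $a,b$ has a separator containing $Z\setminus pq$. Suppose some separator of $a,b$ contains $Z$, and let $K$ be inclusion-minimal among these. If $K\setminus w$ separated $a$ and $b$, then $w\in Z$, and (G4) would give $aw|K\setminus w$ or $bw|K\setminus w$. Both have just been excluded. So $ab|K$ is tight, and we have (O5), a contradiction.

The inclusion $M_T\subseteq H_T$ follows. Lemma 3(b) with $T=An(Kab)$ then gives $I\subseteq I(G)$. Q.E.D.

**Lemma 6** *If $T$ is closed and ancestral, then $I$ and $I(G)$ agree on all statements with support in $T$.*

**Proof:** Use induction on $|T|$. By Lemma 5 and Theorem 2 applied to $G[T]$, it suffices to prove $ab|An(ab)\setminus ab\in I$ for all $a,b\in T$ that are not linked.

If $T\not\subseteq A(ab)$, apply induction to $T\cap A(ab)$. If $T=An(ab)$, apply (∗). In the remaining case $T\subseteq A(ab)$, and $T$ has a sink other than $a,b$. It is enough to show that deleting this sink leaves a closed set. Call a sink *good* if it has the same neighbors in $H_T$ and $M_T$.

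*Step 1: If $u$ is good, then $T\setminus u$ is closed.* Let $xy|K$ be tight, with $x,y\in T\setminus u$. If $T\not\subseteq A(xy)$, induction on $T\cap A(xy)$ shows that the statement is tight in $G$. Then $K\subseteq An(xy)$ by (F4), so $u\notin K$. If $T\subseteq A(xy)$, then $K$ is a minimal separator in $H_T$ by (∗). The neighbors of $u$ in $H_T$ form a clique, so again $u\notin K$.

*Step 2: If one sink $u$ is good, then all sinks are good.* Step 1 and induction give $H_{T\setminus u}=M_{T\setminus u}$. By Lemma 1(b), an edge of $H_T$ not incident to $u$ either joins two neighbors of $u$ or belongs to $H_{T\setminus u}$. In both cases it belongs to $M_T$. Thus $H_T=M_T$.

*Step 3: Some sink is good.* Since $T\subseteq A(ab)$, the $\preceq$-maximal nodes of $T$ belong to at most two classes. If there is only one, its last node $u$ in $T$ is a sink. By (∗), all neighbors of $u$ in $H_T$ are linked to $u$, so $u$ is good.

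Otherwise let $\sigma,\sigma'$ be the intersections of the two classes with $T$. Each contains the children in $T$ of its nodes. The sets $T\setminus\sigma$ and $T\setminus\sigma'$ are closed and ancestral, so induction applies to them. By (∗), nodes $z\in\sigma$ and $w\in\sigma'$ are adjacent in $H_T$ exactly when $z\leftrightarrow w$.

Suppose a sink $u\in\sigma$ has no spouse in $\sigma'$. By repeated use of Lemma 1(b), it has the same neighbors in $H_T$ as in $H_{T\setminus\sigma'}=M_{T\setminus\sigma'}$, so it is good. The same holds with $\sigma,\sigma'$ exchanged. We may thus assume that every sink in either set has a spouse in the other. Following arrows backwards and using (∗∗), every node in either set has a spouse in the other.

We claim that two nodes of $\sigma\cup\sigma'$ that are adjacent in $H_T$ lie in one district. This is clear if they are in different classes. Suppose $z,z'\in\sigma$ are adjacent but in different districts, and choose spouses $w$ of $z$ and $w'$ of $z'$ in $\sigma'$. Neither $z',w$ nor $z,w'$ is linked. By (∗), a tight separator of $z',w$ contains their common neighbor $z$, and a tight separator of $z,w'$ contains $z'$. Since $z\not\preceq w$ and $z'\not\preceq w'$, this is (O2). The case of $\sigma'$ is symmetric, and the claim follows.

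Take a sink $u\in\sigma$ with district $\Delta$, and put
$$Z=\Delta\cap(\sigma\cup\sigma'),\qquad R=T\setminus(\sigma\cup\sigma').$$
By the claim, all neighbors of nodes of $Z$ in $H_T$ lie in $R\cup Z$. In particular their children in $T$ lie in $Z$. Hence their neighbors in $M_T$ lie in both $R\cup Z$ and $\Delta\cup Pa(\Delta)$.

Let $x\in T$ lie outside $\Delta\cup Pa(\Delta)$. We must show that $x$ is not adjacent to $u$ in $H_T$. This is clear unless $x\in R$. In that case $R\setminus x$ separates $x$ from each $z\in Z$ in $M_T$, so $xz|R\setminus x\in I(G)$. Its support lies in $T\setminus\sigma$ or $T\setminus\sigma'$, so it belongs to $I$.

Using (G3) and induction on $|Z'|$, we obtain $xz|(R\setminus x)Z'$ for all $z\in Z$ and $Z'\subseteq Z\setminus z$. Thus $x$ and $u$ are nonadjacent in $H_{R\cup Z}$. By Lemma 1(b), $u$ has the same neighbors there as in $H_T$. So $u$ is good. Q.E.D.

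Taking $T=V$ gives $I=I(G)$ and completes the proof of Theorem 4.

**Corollary 1 (four statements)** *A model $I$ has an acyclic explanation if and only if, for every $S\subseteq I$ with $|S|\le4$, some acyclic graph $G$ satisfies $S\subseteq I(G)\subseteq I$.*

**Proof:** Necessity is clear. Conversely, each of (G1)–(G4) has two premises and holds in every $I(G)$, so $I$ is a gaussoid. An obstruction uses at most four statements of $I$: its tight statements, and one opened statement for each relation $\not\preceq$. All its other conditions say that certain statements are absent. It would therefore occur in any $I(G)\subseteq I$ containing those statements, contrary to Theorem 4. So $I$ has no obstruction, and Theorem 4 applies. Q.E.D.

**Remark 1:** The conditional independencies of a distribution are determined by those between single variables [Matúš 92]. Corollary 1 therefore characterizes the distributions that are faithful to some dag with hidden variables.

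**Theorem 5** *Four cannot be replaced by three in Corollary 1, even for the model of a graph with one directed cycle.*

**Proof:** Take the cycle $w\to z'\to z\to w$ and the path $w\leftrightarrow x\leftrightarrow y\leftrightarrow z'$. Add nodes $s$ and $t$, making $s$ a spouse of every other node except $x$, and $t$ a spouse of every other node except $y$.

The pairs $xz$ and $yw$ are linked, through $x\leftrightarrow w\leftarrow z$ and $y\leftrightarrow z'\leftarrow w$. The remaining nonadjacent pairs give
$$xz'|\{w,z\},\qquad yz|\{w,z'\},\qquad xs|\emptyset,\qquad yt|\emptyset .$$
There are no other statements. In each case every conditioning node is a common neighbor in the moral graph, and any further node brings a collider path between the endpoints into the ancestral set. Since $z$ opens the third statement and $z'$ opens the fourth, we have (O2).

Now take the arrows $w\to z$, $w\to z'$, $z\to z'$, and join by $\leftrightarrow$ all remaining pairs except $xz'$, $xs$, $yt$. By the same check, this acyclic graph has exactly the first, third and fourth statements.

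Next take these three arrows together with $w\to y$ and $z'\to y$, and join by $\leftrightarrow$ all remaining pairs except $xz'$, $yz$, $xs$. This acyclic graph has exactly the first three statements. Exchanging $x,z,s$ with $y,z',t$ gives the other two triples. Q.E.D.

**Remark 2:** The ordering conditions of [Sadeghi 17] do not exclude (O5), so we have not relied on that characterization. The model consisting of $ab|\{p,q\}$, $ef|\{a,q\}$ and $gh|\{b,p\}$ is a gaussoid. It satisfies those conditions for the ancestor order generated by $q\to a\to e,f$ and $p\to b\to g,h$. Yet $Z=\{p,q\}$ gives (O5).

## 5 Finding an Acyclic Explanation

**Problem 4 (feedback detection)** *Given a graph $D$, decide whether its feedback is detectable, that is, whether $I(D)$ has no acyclic explanation.*

**Theorem 6** *Problem 4 is NP-complete, even when the arrows of $D$ form disjoint 2-cycles. Under the Exponential Time Hypothesis it cannot be solved in time $2^{o(k)}n^{O(1)}$.*

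**Proof:** By Theorem 4, an obstruction together with its opened statements is a certificate. Tightness and opening are checked by $O(n)$ d-separation tests. In (O5), the pair $p,q$ has no separator containing $Z\setminus pq$ exactly when it is adjacent in $M_{An(Zpq)}$, by (F1). So the problem is in NP.

By Lemma 2 and (F4), the feedback of $D_\varphi$ is detectable exactly when $\varphi$ is satisfiable. Both lower bounds follow as in Theorem 3. Q.E.D.

**Algorithm 2 (acyclic explanation)**

1. *Find the linked pairs, which are the pairs $a,b$ adjacent in $M_{An(ab)}$.*
2. *Compute the relation $\preceq$.*
3. *If some $\Gamma_\tau$ is not chordal, report detectable feedback and stop.*
4. *Construct the candidate graph $G$ of Definition 3.*
5. *Run Algorithm 1 on $D$ and $G$. Return $G$ if they are equivalent, and report detectable feedback otherwise.*

**Analysis:** If an acyclic explanation exists, Lemmas 4–6 show that $G$ is one. Step 5 prevents any other output from being accepted.

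Only Step 2 needs comment. If $v\in An(u)$, then $v\preceq u$. Otherwise let $N$ be the ancestral set of nodes that are neither $v$ nor descendants of $v$. By (F2), $v$ can open only statements with support in $N$. The statements $ab|K$ on $N$ with $ab|Kv\in I(D)$ form a gaussoid $J$. We have $v\preceq u$ exactly when $J$ contains every statement of $I(D[N])$ whose support contains $u$. Theorem 2 with $U=\{u\}$ decides this with at most $2^kn^2$ tests. The total time is $O(2^kn^6)$.

Individual causal conclusions are also hard to draw.

**Corollary 2** *Given a graph $D$ and two nodes, it is NP-hard to decide whether the first is an ancestor of the second in every graph equivalent to $D$.*

**Proof:** Prefix $\varphi$ with a unit clause on a fresh variable, and let $u_0,u_1$ be the copies of its literal. If $\varphi$ is unsatisfiable, $D_\varphi$ is equivalent to a graph without arrows.

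Suppose $\varphi$ is satisfiable, and consider any graph equivalent to $D_\varphi$. Let $t$ be a copy from layer 2 and put $R=V\setminus\{x,t,u_0,u_1\}$. By Lemma 2, $xt|R$ holds and is opened by $u_0$. By (F2), $u_0$ is not an ancestor of any node outside $\{u_0,u_1\}$.

On the other hand, $u_0$ belongs to the tight separator $K$ constructed in Lemma 2. By (F1), it is an ancestor of some node in $(K\setminus u_0)xy$. That node must be $u_1$. Q.E.D.

When the graph is unknown, there is a lower bound that needs no complexity assumption.

**Theorem 7** *Let $n=4m+2$ with $m\ge1$. A deterministic procedure that decides from d-separation tests whether feedback is detectable needs at least $2^m$ tests in the worst case. This holds even if the tests may involve sets of nodes, every node has at most 11 neighbors, and the arrows form disjoint 2-cycles.*

**Proof:** Use the construction of Section 3 with two nodes in each of $m$ inner layers and no conflict edges. Let $B$ be the resulting graph without arrows. For each choice $\alpha$ of one node per inner layer, obtain $D_\alpha$ from the cyclic graph by adding $u_0\leftrightarrow u_1$ for every unchosen $u$. Let $K_\alpha$ consist of all copies of the chosen nodes.

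The proof of Lemma 2 applies with unchosen nodes in place of conflict edges. The graphs $D_\alpha$ and $B$ can differ only on a statement $xy|K$ for which $K$ meets every inner layer and contains no copy of an unchosen node. For such $K$, every node of $K_\alpha$ is a common neighbor of $x$ and $y$ in the moral graph. Hence
$$I(D_\alpha)=I(B)\cup\{xy|K_\alpha\}.$$
The added statement is tight and not minimal, so the feedback of $D_\alpha$ is detectable.

Two sets are d-separated by $K$ exactly when all their pairs are. Thus a test distinguishes $B$ from $D_\alpha$ only if its conditioning set is $K_\alpha$. On input $B$, a correct procedure must try all $2^m$ of these sets. Q.E.D.

## 6 Discussion

Failure of the one-at-a-time property is one way in which feedback shows in d-separation, and Theorem 4 gives the complete list. Each obstruction involves at most two tight statements and at most four independencies in all. Such a certificate is easy to check against a graph, but deciding whether one exists is NP-complete.

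Feedback and hidden variables each admit a polynomial test of Markov equivalence. Unless P = NP, their combination admits neither such a test nor a polynomial procedure that finds all ancestor relations shared by equivalent graphs. For equivalence and for feedback detection, the difficulty is governed by the number of feedback components: logarithmically many, of any size, can be handled in polynomial time.

We have used only conditional independence. Other constraints on the distribution may reveal feedback that d-separation does not, and we have not characterized explanations that involve selection bias.
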